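# RECURSIVE CONTRACTS WITH RANKED MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marcet and Marimon (2019) solve planning problems with forward-looking constraints by using accumulated Lagrange multipliers as a co-state. One direction of their equivalence theorem assumes a saddle point. The other assumes a differentiable value function or a consistency condition on promises. We remove these requirements by allowing *ranked* weights and multipliers, which are finite sums of powers of an infinitesimal, and by giving an infinitesimal weight to a strictly concave tie-breaker. We assume continuous primitives, bounded returns and a compact action set. In every feasible convex problem, ranked saddle points then exist without any interiority condition. For the largest solution of the functional equation, every measurable selection of them generates an exactly optimal plan, with no promised utilities and no lotteries. Without convexity, the same co-state solves the problem in which public lotteries are allowed. With $d\ge2$ constraints per period the co-state needs at most $d+1$ ranks, and this bound is attained.

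JEL classification: C61, C63, D86

Key words: Recursive contracts, forward-looking constraints, saddle points, lexicographic multipliers, lotteries.

## 1 Introduction

Participation constraints and Euler equations restrict today's action by what will be done later. A planner who faces them must remember past commitments. Marcet and Marimon (2019), henceforth MM, store these commitments in a vector of weights that is updated with Lagrange multipliers. Every nonnegative vector of weights defines a continuation problem, so the co-state has a known domain. This is the method's main advantage over promised utilities.

The main theorem of MM relates the planner's problem to a saddle-point functional equation. Its necessity part assumes a saddle point, which MM obtain from convexity and Slater's condition. Its sufficiency part assumes that the value function is differentiable in the weights, or that promises are selected consistently over time. These are real restrictions. Multipliers may fail to exist, and when they exist they may not identify what was promised. Later work recovers optimal policies by adding something else to the state: a lottery over extreme payoffs (Cole and Kubler, 2012) or a promised value (Marimon and Werner, 2021; Shen, Kübler and Zhou, 2026).

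We show that multipliers alone are enough once they may have different orders of magnitude. We keep MM's law of motion and add one fictitious agent, who has strictly concave preferences and an infinitesimal weight. With continuous primitives, bounded returns and a compact action set, we prove three results for every feasible problem.

1. *Necessity.* In convex problems, every optimal plan that uses no lotteries is generated by ranked saddle points. No interiority condition is needed, so affine equality constraints are covered.
2. *Sufficiency.* In convex problems, every measurable selection of ranked saddle points for the largest solution of the functional equation generates an exactly optimal plan. There is no differentiability, consistency or transversality condition. In non-convex problems with public lotteries, both directions hold for a max-min form of the equation.
3. *Size of the co-state.* With $d\ge 2$ constraints per period, $d+1$ orders of magnitude suffice at every date. The recursion can require all of them, even in a convex problem satisfying Slater's condition uniformly.

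The infinitesimal agent makes the optimal choice unique without changing the optimal value. A commitment that costs the planner nothing may still cost this agent something, and an infinitesimal multiplier then records it. Multipliers of other orders price constraints that no real multiplier can price.

Three restrictions should be noted. The action set is compact, whereas MM state their assumptions for a closed set. We do not solve non-convex problems in which lotteries are forbidden. Optimality is guaranteed only for the largest solution of the equation, and Example 2 shows that MM's theorem also needs some such qualification.

Section 2 describes the method. Section 3 proves the equivalence, drawing on the existence results of Section 4. Section 5 discusses earlier work and Section 6 concludes. The sufficiency proof is in the text and most other proofs are in the Appendix.

## 2 Formulating contracts with ranked weights

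We use MM's notation. Given $\mu\in\mathbb R^{l+1}_+$ and $(x_0,s_0)$, the planner solves

$$\mathbf{PP}_\mu:\qquad V_\mu(x_0,s_0)=\sup\ \mathrm E\sum_{j=0}^l\sum_{t=0}^{N_j}\beta^t\mu^jh_0^j(x_t,a_t,s_t)\tag{1}$$

subject to the following constraints, almost surely for all $t\ge0$:

$$x_{t+1}=\ell(x_t,a_t,s_{t+1}),\qquad p(x_t,a_t,s_t)\ge0,\tag{2}$$

$$h_1^j(x_t,a_t,s_t)+\mathrm E_t\sum_{i=1}^{N_j+1}\beta^ih_0^j(x_{t+i},a_{t+i},s_{t+i})\ge0,\qquad j=0,\dots,l.\tag{3}$$

Here $x_t\in X$, $a_t\in A$, and $s_t\in S$ is an exogenous Markov shock. We have $N_j=\infty$ for $j\le k$ and $N_j=0$ for $j>k$. The value is $-\infty$ if no plan is feasible.

Plans may use public lotteries. Formally, a plan comes with $\sigma$-fields $\mathcal F_0^-\subset\mathcal F_0\subset\mathcal F_1^-\subset\cdots$, the first of them trivial. The pair $(x_t,s_t)$ is $\mathcal F_t^-$-measurable and $a_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the shock $s_{t+1}$ is drawn from the transition kernel at $s_t$. We write $\mathrm E_t^-$ and $\mathrm E_t$ for the two conditional expectations. Thus (3) must hold *after* the current lottery is drawn. A plan is *pure* if both date-$t$ $\sigma$-fields are generated by $(s_0,\dots,s_t)$. MM consider pure plans.

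Define the continuation payoffs

$$U_t^j=\mathrm E_t^-\sum_{i=0}^{N_j}\beta^ih_0^j(x_{t+i},a_{t+i},s_{t+i}).$$

The objective is $\sum_j\mu^jU_0^j$, and (3) reads $h_1^j+\beta\,\mathrm E_tU^j_{t+1}\ge0$.

### 2.1 Example 1: A commitment that real multipliers miss

There is no endogenous state, $A=[0,1]$, and $s_t$ is i.i.d. and uniform on $\{0,1\}$. Let $k=0$, $\mu=(1,0,0)$ and

$$h_0=(0,\ a,\ -a),\qquad h_1=\big(1,\ \beta(\tfrac13-s),\ \beta(\tfrac13+s)\big).$$

The constraints say that $|\mathrm E_ta_{t+1}-s_t|\le\frac13$. The problem is linear, and the plan $a_{t+1}=s_t$ satisfies every constraint with uniform slack.

For general weights the value is $\max\{\mu^1-\mu^2,0\}$. At $\mu=(1,0,0)$, MM's multiplier therefore minimizes

$$\gamma h_1+\beta\max\{\gamma^1-\gamma^2,0\}\ \ge\ \gamma^0+\tfrac\beta3(\gamma^1+\gamma^2).$$

The only minimizer is $\gamma=0$, so the co-state never moves. Suppose $a_{t+1}$ depends only on the date, the co-state, $s_{t+1}$ and a fresh lottery. Then $\mathrm E_ta_{t+1}$ does not depend on $s_t$, and the plan is infeasible. No selection rule on MM's state space solves this problem.

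Now imagine that the planner also dislikes $a^2/2$, with an infinitesimal weight $\varepsilon$. After $s_t=1$, the multiplier $\gamma^1=2\varepsilon/3$ leads her to choose $a_{t+1}=2/3$. After $s_t=0$, a zero multiplier leads her to choose $a_{t+1}=0$. The multiplier now carries the missing information.

### 2.2 Ranked weights

A *ranked number* is a finite formal sum $\sum_rc_r\varepsilon^r$ with real coefficients and rational exponents. It is positive if the nonzero coefficient with the smallest exponent is positive. Ranked numbers form a totally ordered real vector space $\mathbb F\supset\mathbb R$, in which $\varepsilon$ is infinitesimal and $\varepsilon^{-1}$ is infinite. We never multiply two ranked numbers together.

A ranked vector has the form $\theta=\sum_i\varepsilon^{r_i}v_i$, with $r_1<r_2<\cdots$ and nonzero real vectors $v_i$. The $r_i$ are its *ranks*. To maximize $\theta\omega$ over a compact set is to maximize $v_1\omega$, then $v_2\omega$ among the maximizers, and so on.

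Expectations of functions with ranks in a fixed finite set are taken coefficient by coefficient. If $f\ge0$ then $\mathrm Ef\ge0$, with equality only if $f=0$ almost surely. To see this, examine the coefficients in order. A function equal to $-\infty$ with positive probability has expectation $-\infty$.

Two vectors $\theta,\tilde\theta\in\mathbb F^n$ are *equivalent* if $\theta v$ and $\tilde\theta v$ have the same sign for every $v\in\mathbb R^n$. Equivalent vectors have the same maximizers and the same positive coordinates.

To normalize $\theta$, delete each $v_i$ that is spanned by its predecessors. Apply Gram–Schmidt to the rest, obtaining $u_0,u_1,\dots$, and put $\mathcal N(\theta)=\sum_i\varepsilon^iu_i$. These operations preserve the sign of the first nonzero $v_iv$. Hence $\mathcal N(\theta)$ is equivalent to $\theta$ and has at most $n$ ranks.

### 2.3 The functional equation

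Let $\mathcal P(A)$ be the set of lotteries on $A\subset\mathbb R^m$, with the weak topology. A *tie-breaker* is a continuous, strictly concave function $q:\mathcal P(A)\to\mathbb R_+$. For convex $A$ we call it *risk averse* if $q(\pi)\le q(\delta_{\bar a})$, where $\bar a$ is the mean of $\pi$. In that case $a\mapsto q(\delta_a)$ is strictly concave.

For compact $A$ and a large constant $c$, one tie-breaker is

$$q(\pi)=c-\int_{[0,1]^m}\Big(\int e^{za}\,\pi(da)\Big)^2dz.$$

It is strictly concave because moment generating functions identify lotteries. It is risk averse by Jensen's inequality.

Give the tie-breaker the index $l+1$ and put $n=l+2$. A weight is now $\theta=(\mu,\nu)\in\mathbb F^n_+$, where $\nu$ is the weight on $q$. A multiplier is $\gamma\in\mathbb F_+^{l+1}$. We append a zero to $h_0$, $U_t$ and $\gamma$ when they are used as $n$-vectors.

Let $D$ be the diagonal matrix with entry $1$ for $j\le k$ and for $j=l+1$, and entry $0$ otherwise. MM's law of motion becomes $\theta'=D\theta+\gamma$, and

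$$U_t=\mathrm E_t^-[h_0+\beta DU_{t+1}].\tag{4}$$

The unknown of our equation is a function of *real* weights. Let $H$ bound $q$ and every $|h_0^j|$. Fix $b\ge H/(1-\beta)$ and let $\Omega=[-b,b]^n$. For $W:X\times\mathbb R^n_+\times S\to[-\infty,\infty)$, put

$$K_W(x,s)=\{\omega\in\Omega:\ \theta\omega\le W(x,\theta,s)\text{ for all }\theta\in\mathbb R_+^n\}.$$

Let $\mathcal M$ be the set of $W$ that, for each real $\theta$, are Borel in $(x,s)$, are upper semicontinuous (u.s.c.) in $x$, and satisfy

$$W(x,\theta,s)=\max\{\theta\omega:\ \omega\in K_W(x,s)\},\qquad\max\emptyset=-\infty.\tag{5}$$

Formula (5) extends each $W\in\mathcal M$ to ranked weights. For instance, the value at $v_1+\varepsilon v_2$ is $W(v_1)$ plus $\varepsilon$ times the directional derivative at $v_1$ along $v_2$. Whether $W$ is finite does not depend on $\theta$.

At a state $(x,\theta,s)$, define

$$L_W(a,\gamma)=\theta h_0(x,a,s)+\gamma h_1(x,a,s)+\beta\,\mathrm E\big[W(\ell(x,a,s'),D\theta+\gamma,s')\mid s\big]$$

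if $p(x,a,s)\ge0$, and $L_W=-\infty$ otherwise. Call $a$ *admissible* if $L_W(a,\cdot)$ is finite and attains a minimum on $\mathbb F_+^{l+1}$. Let $R_W(a)$ be that minimum, and set $R_W(a)=-\infty$ for other actions. Lemma 4 shows that admissibility does not depend on $\theta$, and that the ranks of $R_W(a)$ are among those of $\theta$.

The *ranked functional equation* is

$$\mathbf{RFE}:\qquad W(x,\theta,s)=\max_{\pi\in\mathcal P(A)}\Big\{\int R_W(a)\,\pi(da)+\nu q(\pi)\Big\}.\tag{6}$$

In convex problems it reduces to MM's equation with one more return (Theorem 3):

$$W(x,\theta,s)=\mathrm{SP}\min_{\gamma\in\mathbb F_+^{l+1}}\max_{a\in A}\ \{L_W(a,\gamma)+\nu q(\delta_a)\}.\tag{7}$$

Here SP denotes the value at a saddle point, that is, a pair in which $a$ maximizes given $\gamma$ and $\gamma$ minimizes given $a$.

A plan obeying $x_{t+1}=\ell(x_t,a_t,s_{t+1})$ is *generated by $W$ from $\theta_0$* if there are $\mathcal F_t^-$-measurable weights $\theta_t$ and $\mathcal F_t$-measurable multipliers $\gamma_t$ such that, almost surely:

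- $W(x_t,\theta_t,s_t)$ is finite, and the law $\pi_t$ of $a_t$ given $\mathcal F_t^-$ attains the maximum in (6);
- $\gamma_t$ minimizes $L_W(a_t,\cdot)$;
- $\theta_{t+1}$ is equivalent to $D\theta_t+\gamma_t$.

The definition does not impose (3). The only link between choices at different dates is the state.

## 3 The relationship between $\mathbf{PP}_\mu$ and the RFE

### 3.1 Assumptions

**B1.** $S$ is a Borel subset of a Euclidean space, and $\{s_t\}$ has a Borel transition kernel.

**B2.** $X$ is a Borel subset of a Euclidean space, and $A$ is nonempty and compact. The functions $\ell:X\times A\times S\to X$ and $p$ are continuous in $(x,a)$ and Borel in $s$.

**B3.** The functions $h_0,h_1$ are bounded, continuous in $(x,a)$ and Borel in $s$, and $0<\beta<1$.

**B4.** $X$ and $A$ are convex. In $(x,a)$, the function $\ell$ is affine and $p,h_0,h_1$ are concave. The chosen tie-breaker is risk averse.

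B1–B3 are MM's A1, A2 and A4, with $A$ compact and measurability made explicit. B4 corresponds to their A5–A6 and is used only where stated. We do not assume feasibility at every state (A3), strict concavity (A6s) or interiority (A7).

Under B1–B3 the RFE has a largest solution $W^*$ in $\mathcal M$. This is part of Theorem 3, whose proof uses nothing from the present section.

### 3.2 Necessity

**Theorem 1 ($\mathbf{PP}_\mu\Rightarrow$ RFE).** *Assume B1–B3 and let $\mu\in\mathbb R^{l+1}_+$.*

*i) $V_\mu(x,s)=W^*(x,(\mu,0),s)$, and an optimal plan exists whenever a feasible plan does.*

*ii) Every optimal plan is generated by $W^*$ from $(\mu,0)$, with $\theta_{t+1}=D\theta_t+\gamma_t$ and any measurable choice of minimizing multipliers. Moreover, $\theta_tU_t=W^*(x_t,\theta_t,s_t)$ almost surely.*

*iii) If B4 also holds and the problem is feasible, some pure plan is optimal. For every pure optimal plan, the multipliers can be chosen so that each $(a_t,\gamma_t)$ is a saddle point of (7).*

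**Proof:** See Appendix C.

### 3.3 Sufficiency

With $\nu=0$ the equation generates all optimal plans, but it may also generate infeasible ones. Any positive $\nu$ excludes the latter.

**Theorem 2 (RFE $\Rightarrow\mathbf{PP}_\mu$).** *Assume B1–B3. Let $W\in\mathcal M$ solve the RFE. Consider any plan generated by $W$ from $\theta_0=(\mu,\nu)\in\mathbb F^n_+$ with $\nu>0$.*

*i) The plan is feasible.*

*ii) If $\omega$ maximizes $\theta_0\omega$ on $K_W(x_0,s_0)$, then $U_0^j\ge\omega^j$ for all $j\le l$, with equality when $\mu^j>0$.*

*iii) If $\mu$ is real and $\nu=\varepsilon$, the plan has payoff $W(x_0,(\mu,0),s_0)$. It solves $\mathbf{PP}_\mu$ if and only if $W$ and $W^*$ agree at that point.*

**Proof:** For $v\in\mathbb R^n$, let $\Delta(x,\theta,s;v)$ be the largest value of $v\omega$ among the maximizers in (5). If $r$ exceeds every rank of $\theta$ and $\theta+\varepsilon^rv\ge0$, then

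$$W(x,\theta+\varepsilon^rv,s)=W(x,\theta,s)+\varepsilon^r\Delta(x,\theta,s;v).\tag{8}$$

Write $\Delta_t(v)=\Delta(x_t,\theta_t,s_t;v)$. Equivalent weights give the same $\Delta$, so $\Delta_{t+1}$ can be evaluated at $D\theta_t+\gamma_t$. Note also that $\nu_t>0$ at every date. The functions below are measurable by Lemmas 2 and 4.

*Step 1: perturbing the multiplier.* Fix $j\le l$, let $e_j$ be the unit vector, and take $r$ above all ranks of $\theta_t$ and $\gamma_t$. Since $\gamma_t$ is a minimizer, (8) gives

$$0\le L_W(a_t,\gamma_t+\varepsilon^re_j)-L_W(a_t,\gamma_t)=\varepsilon^r\big[h_1^j+\beta\,\mathrm E_t\Delta_{t+1}(e_j)\big].\tag{9}$$

*Step 2: perturbing the weight.* Let $v=e_j$, or let $v=-e_j$ if $\mu_t^j>0$. In both cases $\theta_t+\varepsilon^rv\ge0$ whenever $r$ exceeds the ranks of $\theta_t$.

By Lemma 4, $R_W(a;\theta)$ is the maximum of $\theta y$ over a compact set that does not depend on $\theta$. As in (8), for admissible $a$ and every such $r$,

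$$R_W(a;\theta_t+\varepsilon^rv)=R_W(a;\theta_t)+\varepsilon^r\rho(a),$$

where $\rho$ is real, bounded and independent of $r$.

The perturbation therefore adds $\varepsilon^r\int\rho\,d\pi$ to the maximand in (6). All ranks of the unperturbed maximand lie below $r$. Its only maximizer is $\pi_t$, because $\nu_t>0$ and $q$ is strictly concave. Hence $\pi_t$ also maximizes the perturbed objective. Since $W$ solves the RFE at both weights, (8) yields

$$\Delta_t(v)=\int\rho\,d\pi_t=\mathrm E_t^-\rho(a_t).$$

Given the realized $(a_t,\gamma_t)$, now take $r$ above the ranks of $\gamma_t$ as well. The multiplier $\gamma_t$ remains available at the perturbed weight, so

$$\begin{aligned}R_W(a_t;\theta_t+\varepsilon^rv)&\le L_W(a_t,\gamma_t;\theta_t+\varepsilon^rv)\\&=R_W(a_t;\theta_t)+\varepsilon^r\big[vh_0+\beta\,\mathrm E_t\Delta_{t+1}(Dv)\big].\end{aligned}$$

Thus $\rho(a_t)$ is at most the last bracket, and

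$$\Delta_t(v)\le\mathrm E_t^-\big[vh_0+\beta\Delta_{t+1}(Dv)\big].$$

If $j>k$, then $Dv=0$ and the right side equals $vU_t$. If $j\le k$, then $Dv=v$ and a positive $\mu^j_t$ stays positive, so the inequality can be iterated. Since $|\Delta_t(v)|\le b$, in both cases

$$\Delta_t(v)\le vU_t.\tag{10}$$

*Step 3: conclusion.* By (9), and by (10) at date $t+1$, we have $h_1^j+\beta\mathrm E_tU_{t+1}^j\ge0$. Admissibility gives $p\ge0$. This proves (i).

At date $0$, (10) gives $v\omega\le vU_0$ for both choices of $v$. This proves (ii).

In (iii), a maximizer of $(\mu,\varepsilon)\omega$ also maximizes $(\mu,0)\omega$, so (ii) gives the payoff. The last assertion follows from Theorem 1(i), whose proof uses only what has been shown up to this point. ∎

The recursive representation follows.

**Corollary 1.** *Assume B1–B3. There are time-invariant, universally measurable functions $\pi(x,\theta,s)$ and $\gamma(x,\theta,s,a)$ such that, for every real $\mu\ge0$ and every initial state with a feasible plan, the rule*

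$$\theta_0=(\mu,\varepsilon),\qquad a_t\sim\pi(x_t,\theta_t,s_t),\qquad\theta_{t+1}=\mathcal N\big(D\theta_t+\gamma(x_t,\theta_t,s_t,a_t)\big)\tag{11}$$

*solves $\mathbf{PP}_\mu$. Each $\theta_t$ has at most $l+2$ ranks. If B4 also holds, the plan is pure, and any measurable selection of saddle points of (7) for $W^*$ may be used.*

**Proof:** Take the selections of Theorem 3(i) for $W^*$. After an admissible action, $W^*$ is almost surely finite at the next state. Hence (11) defines a generated plan, and Theorem 2 applies. Under B4, Theorem 3(iii) shows that the unique maximizing lottery is degenerate and that saddle points generate plans. ∎

When $A$ is finite and $q$ is entropy, the lottery is explicit. Let $c\varepsilon^r$ be the leading term of $\nu$. Keep the admissible actions that maximize the part of $R_{W^*}(a)$ with exponents below $r$. Among them, $\pi(a)$ is proportional to $\exp(R_r(a)/c)$, where $R_r(a)$ is the coefficient of $\varepsilon^r$ in $R_{W^*}(a)$.

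Ranked weights can also replace any feasible promise, including one in the interior of a flat part of the frontier.

**Corollary 2.** *Assume B1–B3. Let $\bar U$ be the payoff vector of a feasible plan at $(x,s)$. There is a ranked $\theta_0$ with $\nu>0$ such that every plan generated by $W^*$ from $\theta_0$ is feasible and has $U_0^j\ge\bar U^j$ for all $j\le l$.*

**Proof:** See Appendix C.

**Example 2: Why the largest solution is needed.** There are no states or shocks. Let $A=[0,1]$, $k=0$, $h_0=(a,a)$ and $h_1=(1,-\beta a/2)$. With $\mu=(1,0)$, the planner maximizes $\sum_t\beta^ta_t$ subject to $a_{t+1}\ge a_t/2$. The optimum is $a_t\equiv1$, where the constraints are slack.

Yet $W\equiv0$ solves MM's equation, with saddle point $a=0$, $\gamma=(0,2(\mu^0+\mu^1)/\beta)$. This function is differentiable, satisfies $\beta^tW\to0$, and generates $a_t\equiv0$. So the hypotheses of Theorem 2 in the January 2019 version of MM do not by themselves imply optimality. The corresponding solution of the RFE is $\nu q(\delta_0)/(1-\beta)$, which is not the largest.

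### 3.4 The number of ranks

**Proposition 1.** *For every $l\ge1$ there is a problem satisfying B1–B4, and having a plan with uniformly slack constraints, with the following property. For any risk-averse tie-breaker, any plan generated by $W^*$ from $(\mu,\varepsilon)$ and any $t\ge1$, the co-state $\theta_t$ has at least $l+2$ ranks with positive probability.*

**Proof:** There is no endogenous state, $s_t$ is i.i.d. and uniform on $\{0,1\}$, and $a=(z_0,\dots,z_l)\in[0,1]^{l+1}$. Let $k=0$, $\mu=(1,0,\dots,0)$, $h_1=(1/(1-\beta),0,\dots,0)$ and

$$h_0^0=-z_0^2,\qquad h_0^j=z_{j-1}-z_j^2\quad(0<j<l),\qquad h_0^l=z_{l-1}-(z_l-s)^2.$$

The constant action $(\frac12,\dots,\frac12)$ has uniform slack.

The actions $a^\circ(s)=(0,\dots,0,s)$ are feasible and give payoff $0$. Hence an optimal plan has $z_0=0$ at all dates. Constraints $1,\dots,l$ then force, one after another, $a_t=a^\circ(s_t)$ for $t\ge1$. A generated plan is optimal, so it takes these actions. Since $L_{W^*}$ depends on $a$ only through $\theta h_0$, the action $a^\circ(s_t)$ maximizes $\mu_th_0(a,s_t)+\nu_tq(\delta_a)$.

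Write $\alpha\gg\alpha'$ if $\eta\alpha\ge\alpha'$ for all real $\eta>0$. When $\alpha'>0$, this means that $\alpha$ has a smaller leading exponent.

Choose $s$ with $q(\delta_{a^\circ(s)})\le q(\delta_{a^\circ(1-s)})$ and consider the event $s_t=s$. By strict concavity there is $c>0$ such that moving $z_l$ by $\eta\le\frac12$ towards $1-s$ raises $q$ by at least $c\eta$. Hence $\mu_t^l\eta^2\ge c\eta\nu_t$ for all such $\eta$, and $\mu_t^l\gg\nu_t$.

Suppose $j<l$ and $\mu_t^{j+1}\gg\nu_t$. Raising $z_j$ from $0$ to $\eta\le1$ cannot be profitable, so

$$\mu_t^j\eta^2\ \ge\ \mu_t^{j+1}\eta-H\nu_t\ \ge\ \tfrac12\mu_t^{j+1}\eta.$$

Thus $\mu_t^j\gg\mu_t^{j+1}$. By induction, $\mu_t^0\gg\cdots\gg\mu_t^l\gg\nu_t>0$. These coordinates have $l+2$ different leading exponents. ∎

## 4 Existence of value functions and saddle points

For real weights, define an operator that uses only real numbers:

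$$(TW)(x,\theta,s)=\max_{\pi\in\mathcal P(A)}\Big\{\int\inf_{\gamma\in\mathbb R^{l+1}_+}L_W(a,\gamma)\,\pi(da)+\nu q(\pi)\Big\}.$$

**Theorem 3.** *Assume B1–B3 and let $W\in\mathcal M$.*

*i) $TW\in\mathcal M$. At every ranked weight, the maximum in (6) exists and equals the extension (5) of $TW$. Hence $W$ solves the RFE if and only if $W=TW$. Where $TW$ is finite and $\nu>0$, the maximizing lottery is unique and Borel in the state. Minimizing multipliers for admissible actions have a universally measurable selection.*

*ii) Let $W_0=b\sum_j\theta^j$. At real weights, the iterates $W_i=T^iW_0$ decrease to the largest solution $W^*$ of the RFE in $\mathcal M$.*

*iii) Suppose B4 holds. Then $W^*$ is concave in $x$. If $W$ is concave in $x$, the following holds at every ranked state where $TW$ is finite. Some degenerate lottery attains the maximum in (6). There is a multiplier $\gamma^*$, universally measurable in the state, that forms a saddle point of the objective in (7) with every $a^*$ whose lottery $\delta_{a^*}$ attains that maximum. Conversely, every saddle point has value $TW$ and consists of such an action and a minimizing multiplier.*

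**Proof:** See Appendix B.

Thus value iteration takes place on real weights. Ranked numbers are needed only to read off the policy.

## 5 Related work

The problem, the law of motion and the saddle-point equation are due to MM. Messner and Pavoni (2004) showed that the equation can admit incorrect policies. Cole and Kubler (2012) traced the difficulty to flat parts of the Pareto frontier and added to the state a lottery over their extreme points. Example 1 is in the spirit of these papers. Marimon and Werner (2021) restore consistency by selecting subgradients of the value function, which act as promised values. In convex problems, Corollary 1 uses neither device and needs no constraint qualification.

Pavoni, Sleet and Messner (2018) develop a recursive dual. Bloise and Siconolfi (2022) study a Negishi planner who chooses continuation utilities, with sunspots in the non-convex case. The closest work on non-convex problems is Shen, Kübler and Zhou (2026). With finite action and shock sets, they show that a sup-inf equation gives the value when constraints hold after the lottery. Their procedure for recovering policies tracks promises, as does the application in Shen and Kübler (2026).

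Our timing of lotteries and the sup-inf form of $T$ come from this literature. Monotone iteration to a largest fixed point goes back to Abreu, Pearce and Stacchetti (1990). That argument and the possibility of smaller fixed points also appear in Bloise and Siconolfi (2022) and Gan and Mandal (2026). We therefore regard Theorems 1(i) and 3(ii) as adaptations of known results. The contribution here is the exact policy whose only co-state is a multiplier, together with the sharp count of its ranks.

The static ingredients also have precedents. Lexicographic orders on vector spaces go back to Hausner and Wendel (1952). Lemma 3 is a version of the multiplier rules without constraint qualification in Borwein and Wolkowicz (1981) and Martínez-Legaz (1988). Che, Kim, Kojima and Ryan (2020) characterize static Pareto optima by finite sequences of welfare weights. The extension (5) is related to the lexicographic derivatives of Nesterov (2005). Selecting an optimum by a small strictly concave perturbation, and deriving logit choice from entropy, are classical ideas.

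## 6 Concluding remarks

Under B1–B3, accumulated ranked multipliers are a sufficient co-state for an optimal contract with public lotteries. In convex problems no lottery is used. As in MM, the co-state is restricted only by signs and starts from a known value.

The policy is shown to be measurable, not continuous, and it depends on successive directional derivatives of $W^*$. How to compute it stably from an approximate value function remains open. So does the question of which applications need only two ranks.

## APPENDIX

### Appendix A. Supporting results

Sorting vectors by their set of ranks makes $\mathbb F^n$ a countable disjoint union of Borel subsets of Euclidean spaces. It is thus a standard Borel space, and $\mathcal N$ is Borel. Conditional expectations involving known but random weights are taken separately on each event where the ranks are fixed.

We use three facts about standard Borel spaces (Kechris, 1995, Theorems 18.18, 14.12 and 18.1).

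**F1.** A Borel subset of a product, whose sections in a Polish second factor are compact, has a Borel projection on the first factor.

**F2.** A function with a Borel graph is Borel.

**F3.** A Borel subset of a product has a universally measurable selection over its projection.

**Lemma 1.** *Let $C\subset\mathbb R^N$ be compact, with $C-\mathbb R^N_+$ convex. Suppose $vy\le\max_{c\in C}vc$ for all rational $v\ge0$. Then $y\le c$ for some $c\in C$. Consequently $\theta y\le\max_{c\in C}\theta c$ for all ranked $\theta\ge0$.*

**Proof:** By continuity the hypothesis holds for real $v\ge0$. If $y$ lay outside the closed convex set $C-\mathbb R^N_+$, some vector would separate it strictly from that set. This vector must be nonnegative, which contradicts the hypothesis. ∎

**Lemma 2.** *Let $\xi\mapsto K(\xi)\subset\mathbb R^N$ have compact values and a Borel graph. Then $\{\xi:K(\xi)\neq\emptyset\}$ is Borel. On this set, a maximizer of $\theta\omega$ over $K(\xi)$ can be chosen Borel in $(\xi,\theta)$, for ranked $\theta$.*

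**Proof:** The first claim is F1. For a real Borel $v(\xi)$, F1 shows that each set $\{\xi:\max_{K(\xi)}v(\xi)\omega\ge c\}$ is Borel. So the maximizers again form a compact-valued correspondence with a Borel graph.

Fix the ranks of $\theta$ and treat $\theta$ as part of the parameter. Apply the previous step to each coefficient vector of $\theta$ in order, and then to each unit vector. A single point remains, and F2 applies. ∎

Rational weights suffice in the definition of $K_W$. Hence $K_W$ has a Borel graph for $W\in\mathcal M$, and the extension (5) is Borel.

**Lemma 3.** *Let $Z$ be convex. Let $f:Z\to\mathbb F$ be affine, with ranks in a finite set, and let $g:Z\to\mathbb R^{l+1}$ be affine. If $f\le0$ wherever $g\ge0$, there is $\gamma\in\mathbb F_+^{l+1}$ with $f+\gamma g\le0$ on $Z$.*

**Proof:** *Interpolation.* Let $E$ be a finite set of rationals, all greater than a rational $r_0$. Let $P,P'$ be sets of numbers with ranks in $E$, such that no element of $P$ exceeds an element of $P'$. We claim that some $\gamma$, with all ranks above $r_0$, satisfies $P\le\gamma\le P'$.

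Use induction on the size of $E$. If $E$ is empty, take $\gamma=0$. Otherwise let $r=\min E$. If $P'$ or $P$ is empty, take $\gamma=\varepsilon^{r'}$ or $\gamma=-\varepsilon^{r'}$ respectively, with $r_0<r'<r$.

If neither is empty, let $c$ be the supremum of the coefficients of $\varepsilon^r$ in $P$. It is finite, and the corresponding coefficients in $P'$ are at least $c$. In each set, keep the elements whose coefficient equals $c$ and subtract $c\varepsilon^r$ from them. By induction, some $\gamma_1$ with ranks above $r$ lies between the resulting sets. Then $\gamma=c\varepsilon^r+\gamma_1$ proves the claim.

*One constraint.* For scalar $g$, put

$$P=\{0\}\cup\Big\{\frac{f(z)}{|g(z)|}:g(z)<0\Big\},\qquad P'=\Big\{-\frac{f(z')}{g(z')}:g(z')>0\Big\}.$$

The elements of $P'$ are nonnegative. If $g(z)<0<g(z')$, evaluate $f$ at the point between $z$ and $z'$ where $g=0$. This gives $g(z')f(z)+|g(z)|f(z')\le0$. Hence $P\le P'$. Any $\gamma$ between these sets is nonnegative and satisfies $f+\gamma g\le0$.

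*Several constraints.* For $j=0,\dots,l$ in turn, apply the scalar case to the function $f+\sum_{i<j}\gamma^ig^i$ and the constraint $g^j$, on the convex set $\{z\in Z:g^i(z)\ge0\text{ for all }i>j\}$. ∎

Fix $W\in\mathcal M$ and $(x,a,s)$. If $p(x,a,s)\ge0$, let $G$ be the set of means $\mathrm E[w(s')\mid s]$ of Borel functions with $w(s')\in K_W(\ell(x,a,s'),s')$ almost surely. Otherwise let $G=\emptyset$. For $w\in G$, put

$$y(w)=h_0+\beta Dw,\qquad g(w)=(h_1^j+\beta w^j)_{j\le l}.$$

Let $Y=\{y(w):w\in G,\ g(w)\ge0\}$. Then $Y\subset\Omega$, since $H+\beta b\le b$.

**Lemma 4.** *Assume B1–B3.*

*a) $Y$ is compact and convex. At any ranked $\theta$, the action $a$ is admissible if and only if $Y\ne\emptyset$, and $R_W(a)=\max_{y\in Y}\theta y$.*

*b) For real $\theta$, $R_W(a)$ is the infimum of $L_W(a,\gamma)$ over real, or equivalently rational, $\gamma\ge0$. It is u.s.c. in $(x,a)$.*

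*c) Let $\hat Y(x,a,s)=\{y\in\Omega:\theta y\le R_W(a)\text{ for all rational }\theta\ge0\}$. This correspondence has a Borel graph, and $R_W(a)=\max_{\hat Y}\theta y$ at all ranked weights. In particular, $R_W$ is jointly Borel.*

**Proof:** The functions $w(\cdot)$ form a bounded, closed and convex subset of $L^2$, which is weakly compact. So $G$ and $Y$ are compact and convex. By Lemma 2 and the monotonicity of expectations,

$$L_W(a,\gamma)=\max_{w\in G}\ [\theta y(w)+\gamma g(w)].\tag{12}$$

If $G=\emptyset$, both sides are $-\infty$.

Suppose $Y\neq\emptyset$. By (12), $L_W(a,\gamma)\ge\max_Y\theta y$ for all $\gamma\ge0$. Lemma 3, applied on $G$ to $f(w)=\theta y(w)-\max_Y\theta y$, gives a $\gamma$ for which equality holds.

Suppose instead that $G\neq\emptyset$ and $Y=\emptyset$. Strict separation of $g(G)$ from $\mathbb R_+^{l+1}$ gives a real $\gamma^\circ\ge0$ with $\gamma^\circ g\le-1$ on $G$. Then $L_W(a,\gamma+\gamma^\circ)\le L_W(a,\gamma)-1$, so there is no minimum. This proves (a).

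For real $\theta$ and $\gamma$, the maximand in (12) is affine in each of $w$ and $\gamma$, and $G$ is compact and convex. The minimax theorem gives the formula in (b). Also, $L_W$ is Borel in $(x,a,s)$. It is u.s.c. in $(x,a)$ by Fatou's lemma and the continuity of $p$. A countable infimum preserves both properties.

It follows that $\hat Y$ has a Borel graph. It contains $Y$, and by Lemma 1 each of its points lies below a point of $Y$. Together with Lemma 2, this proves (c). ∎

### Appendix B. Proof of Theorem 3

**Part (i).** Fix $(x,s)$. By Lemma 4, the set $Z=\{(a,y):y\in\hat Y(x,a,s)\}$ is compact. For $\lambda\in\mathcal P(Z)$ with action marginal $\lambda_A$, put

$$c(\lambda)=\int y\,d\lambda+q(\lambda_A)e_{l+1},\qquad C=\{c(\lambda):\lambda\in\mathcal P(Z)\}.$$

The set $C$ is compact, and $C-\mathbb R_+^n$ is convex because $q$ is concave. Moreover $C\subset\Omega$, because $y^{l+1}\le\beta b$ on $Z$ and $0\le q\le H$.

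For ranked $\theta$, Lemma 4(c) gives

$$\theta c(\lambda)\le\int R_W\,d\lambda_A+\nu q(\lambda_A).$$

By Lemma 2, every lottery over admissible actions is the marginal of some $\lambda$ for which equality holds. Other lotteries have value $-\infty$. So the maximum in (6) exists and equals $\max_C\theta c$.

At real weights this maximum is $TW$, by Lemma 4(b). Therefore $C\subset K_{TW}(x,s)$. By Lemma 1, the two sets give the same maximum at every ranked weight. This proves (5) for $TW$ and identifies its extension.

Fix a real $\theta$. The function $R_W$ is Borel, bounded above and u.s.c. in $(x,a)$. Hence $\int R_W\,d\pi$ is Borel in $(x,s,\pi)$ and u.s.c. in $(x,\pi)$ (Bertsekas and Shreve, 1978, Propositions 7.29 and 7.31). Since $\mathcal P(A)$ is compact, $TW$ is u.s.c. in $x$, and it is Borel by F1. Thus $TW\in\mathcal M$.

If $\nu>0$ and the value is finite, the average of two different maximizers would do strictly better than either. So the maximizer is unique. Its graph is the Borel set on which the maximand equals $TW$, and F2 applies. For the multipliers, apply F3 to the Borel set $\{L_W(a,\gamma)=R_W(a)>-\infty\}$.

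**Part (ii).** The operator $T$ is monotone, and $W_0$ is the largest element of $\mathcal M$. Hence the $W_i$ decrease and dominate every fixed point.

Their limit $W^*$ is Borel and u.s.c. in $x$, and $K_{W^*}=\bigcap_iK_{W_i}$. These compact sets are nested. So at real weights the maxima over them converge to the maximum over their intersection, and $W^*\in\mathcal M$.

For real weights and multipliers, monotone convergence gives $L_{W_i}\downarrow L_{W^*}$. Infima commute, so $R_{W_i}\downarrow R_{W^*}$. The integrals against each $\pi$ converge as well. The maxima of decreasing u.s.c. functions on a compact set converge to the maximum of the limit. Hence $TW^*=\lim_iTW_i=W^*$.

**Part (iii).** Let $W$ be concave in $x$ at real weights. Under B4, $L_W$ and $R_W$ are concave in $(x,a)$ for real weights and multipliers. So $Z$ is convex and contains the barycenter $(\bar a,\bar y)$ of any $\lambda\in\mathcal P(Z)$. Risk aversion gives $c(\delta_{(\bar a,\bar y)})\ge c(\lambda)$. Thus a degenerate lottery attains the maximum in (6), at any ranked weight.

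It follows that $TW=\max_a[R_W(a)+\nu q(\delta_a)]$ is concave in $x$. So are all the $W_i$ and their limit $W^*$.

Write $\tilde L(a,\gamma)=L_W(a,\gamma)+\nu q(\delta_a)$. Let $\Omega'$ be a compact box containing all possible values of $g(w)$. Define

$$J(x,s)=\{(a,y,g)\in A\times\Omega\times\Omega':\ \theta y+\gamma g\le\tilde L(a,\gamma)\text{ for all rational }\theta,\gamma\ge0\}.$$

This correspondence has compact convex values and a Borel graph. Its section at $a$ contains the points $(y(w)+q(\delta_a)e_{l+1},\,g(w))$ for $w\in G$. By (12) and Lemma 1, every point of the section lies below one of these.

Two consequences follow at ranked weights and multipliers. First, the maximum of $\theta y+\gamma g$ over the section at $a$ is $\tilde L(a,\gamma)$. Second, $\theta y\le TW(x,\theta,s)$ at all points of $J$ with $g\ge0$.

Lemma 3 therefore gives $\gamma^*\ge0$ with

$$\max_J\,(\theta y+\gamma^*g)\le TW(x,\theta,s).$$

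This condition is Borel by Lemma 2, so F3 provides a universally measurable choice of $\gamma^*$. If $\delta_{a^*}$ attains the maximum in (6), then for all $a$ and $\gamma$,

$$\tilde L(a,\gamma^*)\le TW(x,\theta,s)=R_W(a^*)+\nu q(\delta_{a^*})\le\tilde L(a^*,\gamma).$$

So $(a^*,\gamma^*)$ is a saddle point with value $TW$.

All saddle points of a function share the same value. At any saddle point $(a,\gamma)$, the multiplier minimizes $L_W(a,\cdot)$. Hence $R_W(a)+\nu q(\delta_a)=TW$, which proves the converse. ∎

### Appendix C. Proofs of Theorem 1 and Corollary 2

Fix a feasible plan. Put

$$y_t=h_0+\beta D\,\mathrm E_tU_{t+1},\qquad g_t=(h_1^j+\beta\,\mathrm E_tU^j_{t+1})_{j\le l}\ge0.$$

By (4), $U_t=\mathrm E_t^-y_t$. Suppose $W\in\mathcal M$ and $U_{t+1}\in K_W(x_{t+1},s_{t+1})$ almost surely. Then, for $\mathcal F_t$-measurable ranked $\theta,\gamma\ge0$,

$$L_W(a_t,\gamma)\ \ge\ \theta h_0+\gamma h_1+\beta(D\theta+\gamma)\mathrm E_tU_{t+1}\ =\ \theta y_t+\gamma g_t\ \ge\ \theta y_t.\tag{13}$$

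**Part (i).** In (13), fix a rational $\theta$ and take the infimum over rational $\gamma$. This gives $R_W(a_t)\ge\theta y_t$, so $a_t$ is admissible. Since $q\ge0$,

$$TW(x_t,\theta,s_t)\ge\mathrm E_t^-R_W(a_t)\ge\theta U_t.$$

Hence $U_t\in K_{TW}(x_t,s_t)$ almost surely.

Every $U_t$ lies in $K_{W_0}=\Omega$. By induction on $i$, every $U_t$ lies in $K_{W_i}(x_t,s_t)$. Therefore

$$U_t\in K_{W^*}(x_t,s_t)\quad\text{almost surely, for all }t.\tag{14}$$

This gives $V_\mu(x,s)\le W^*(x,(\mu,0),s)$, and it shows that no plan is feasible where $W^*=-\infty$.

Where $W^*$ is finite, the selections of Theorem 3(i) and rule (11) define a plan generated from $(\mu,\varepsilon)$. By Theorem 2(i) and the payoff formula in Theorem 2(iii), this plan is feasible and attains the bound.

**Part (ii).** Let the plan be optimal, so that $\theta_0U_0=W^*(x_0,\theta_0,s_0)$ for $\theta_0=(\mu,0)$. Suppose the same equality holds at date $t$, with $\nu_t=0$.

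The action $a_t$ is admissible by the argument in part (i). Let $\gamma_t$ be a measurable minimizer. By (13) and (14),

$$R_{W^*}(a_t)=L_{W^*}(a_t,\gamma_t)\ge\theta_ty_t.$$

Consequently

$$W^*(x_t,\theta_t,s_t)\ \ge\ \mathrm E_t^-R_{W^*}(a_t)\ \ge\ \theta_tU_t\ =\ W^*(x_t,\theta_t,s_t).$$

So $\pi_t$ attains the maximum in (6), and $R_{W^*}(a_t)=\theta_ty_t$ almost surely. Both inequalities in (13) are then equalities. With $\theta_{t+1}=D\theta_t+\gamma_t$, the first of them says

$$\mathrm E_t\big[W^*(x_{t+1},\theta_{t+1},s_{t+1})-\theta_{t+1}U_{t+1}\big]=0.$$

The integrand is nonnegative by (14), so it vanishes almost surely. This completes the induction.

**Part (iii).** Under B4, the optimal plan constructed in part (i) is pure, by Theorem 3(i) and (iii). For any pure optimal plan, the induction in part (ii) shows that $\delta_{a_t}$ attains the maximum in (6). Choose $\gamma_t=\gamma^*(x_t,\theta_t,s_t)$ from Theorem 3(iii). Then $(a_t,\gamma_t)$ is a saddle point. In particular $\gamma_t$ is a minimizer, so the induction continues. ∎

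**Proof of Corollary 2.** By (14), $\bar U\in K_{W^*}(x,s)$. Let $\omega_\circ$ maximize $\omega^{l+1}$ on this set subject to $\omega^j\ge\bar U^j$ for $j\le l$. Lemma 3 gives $\mu\in\mathbb F_+^{l+1}$ with

$$\omega^{l+1}+\sum_{j\le l}\mu^j(\omega^j-\bar U^j)\le\omega_\circ^{l+1}\qquad\text{for all }\omega\in K_{W^*}(x,s).$$

Since $\omega_\circ^j\ge\bar U^j$, the point $\omega_\circ$ maximizes $(\mu,1)\omega$ on $K_{W^*}(x,s)$. Apply Theorem 2(i)–(ii) with $\theta_0=(\mu,1)$. ∎
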